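\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Cd}{\mathrm{Cd}}
\newcommand{\Do}{\mathit{do}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Feedback as Confounding: \\ Complete Causal Identification in Cyclic Models via $\sigma$-Hedges}
\author{Claude}
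\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an acyclic causal graph, the ID algorithm fails only on effects that cannot be identified. Forr\'e and Mooij (2019) extended the algorithm and the \emph{do}-calculus to models with feedback loops, proved soundness, and left completeness open. We prove that both are complete for simple structural causal models. More generally, we give a graphical condition, the \emph{$\sigma$-hedge criterion}, that is necessary and sufficient for identifying a conditional causal effect from any family of experiments in any directed mixed graph. It can be tested in polynomial time. The proof shows that a feedback loop can imitate a hidden common cause of any two of its nodes, while the values that travel around the loop remain independent and uniform. The resulting counterexamples have analytic mechanisms on tori, positive densities and globally stable equilibria. The same construction shows that $\sigma$-separation is complete: every directed mixed graph has a $\sigma$-faithful model, and the $\sigma$-faithful distributions are open and dense in total variation.
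\end{abstract}

\section{Introduction}

Identification of causal effects is well understood for acyclic graphs. The ID algorithm, which builds on \citet{tian2002}, either returns a formula for the effect or fails, and failure proves that no formula exists \citep{shpitser2006a,huang2006}. Many systems, however, contain feedback. \citet{forre2019} extended the algorithm to cyclic graphs by treating each strongly connected component as one block. For example, let $\G_a$ be the graph
\[
t\to m_1\rightleftarrows m_2\to y,\qquad t\leftrightarrow y .
\]
With the block $M=\{m_1,m_2\}$, their algorithm returns the front-door formula
\begin{equation}
p(x_y\mid \Do(x_t))=\int p(x_y\mid x_t',x_M)\,p(x_M\mid x_t)\,p(x_t')\,dx_M\,dx_t'.
\label{eq:fd}
\end{equation}
On the graph $\G_b$ obtained by adding the edge $y\to m_1$, it fails. \citet{forre2019} left open whether every such failure means that the effect is not identifiable.

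The acyclic proof does not answer this question. Treating a component as a block amounts to assuming that its nodes share a hidden cause and that each of them reads all parents of the component. In $\G_b$ this creates the bow $t\to y$, $t\leftrightarrow y$, for which counterexamples are standard. But these are not models of $\G_b$, where $y$ does not read $t$, the nodes of the loop share no noise with each other, and everything that passes between them is observed.

We show that a loop can nevertheless supply the missing hidden cause. Consider two angles with equations
\begin{equation}
\theta_u=c\,\theta_v+\varepsilon_u,\qquad \theta_v=-\tfrac12\sin(\theta_u+\kappa)+\varepsilon_v \pmod{2\pi}.
\label{eq:toy}
\end{equation}
The random sign $c$ and the uniform angle $\varepsilon_u$ are private to $u$, and the uniform angles $\kappa,\varepsilon_v$ are private to $v$. Given $(c,\kappa)$, the density of the equilibrium is the Jacobian $1+\frac12c\cos(\theta_u+\kappa)$. Hence $\theta_u$ and $\theta_v$ are independent and uniform. Yet $c$, which $u$ knows, is correlated with $\cos(\theta_u+\kappa)$, which $v$ knows. The correlation disappears when an intervention cuts the loop. All our counterexamples are built from a version of eq.~\eqref{eq:toy}.

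Earlier completeness results concern acyclic models. \citet{shpitser2006a} certify failure by a subgraph called a hedge, and \citet{shpitser2006b} treat conditional effects. \citet{lee2019} allow arbitrary families of experiments, and \citet{kivva2022,kivva2023} prove the corresponding theorems for positive distributions. \citet{chen2026} obtain completeness for ancestral graphs under selection bias, where the input represents a class of causal graphs. For cyclic graphs, \citet{drton2011} show that the linear Gaussian parameterization is never injective, which does not decide whether a given effect is identifiable. \citet{ferreira2025} study cyclic graphs that summarize an unknown acyclic time-series graph. They join the nodes of each strongly connected component by bidirected edges, and use hedges in the resulting graph as a sufficient condition for non-identifiability. Our obstruction has a similar form, but it must be realized by equilibrium models of one fixed graph.

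A related question concerns conditional independence. \citet{spirtes1995} observed that nonlinear feedback can violate $d$-separation, because the Jacobian need not factorize. He proposed a weaker criterion and asked whether it is complete. Its general form is the $\sigma$-separation of \citet{forre2017}, which is sound for all simple structural causal models \citep{bongers2021}. The converse property, $\sigma$-faithfulness, is assumed in cyclic causal discovery \citep{mooij2020}. For acyclic graphs, faithful distributions exist and are typical \citep{meek1995,boeken2024}. To our knowledge, neither statement was known for general cyclic graphs.

We settle both questions for simple structural causal models with unrestricted state spaces. We introduce the $\sigma$-hedge criterion and prove that it is equivalent to identifiability, for conditional effects and arbitrary families of experiments (Theorem~\ref{thm:equiv}). It follows that the cyclic \emph{do}-calculus and the algorithm of \citet{forre2019} are complete (Corollary~\ref{cor:calculus} and Theorem~\ref{thm:alg}). We also prove that $\sigma$-faithful models exist for every graph and are typical (Theorem~\ref{thm:faithful} and Corollary~\ref{cor:typical}). The sufficiency of the criterion follows the ideas of \citet{tian2002} and \citet{forre2019}. The main contribution is its necessity.

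\section{Preliminaries}

Let $\G$ be a directed mixed graph (DMG) on a finite set $V$. It has directed and bidirected edges and no self-loops, and it may have directed cycles. For $A\subseteq V$, we write $\G(A)$ for the induced subgraph and $\Pa(A)$ for the set of nodes outside $A$ with a child in $A$. For $C\subseteq A$, we write $\An_A(C)$ for the ancestors of $C$ in $\G(A)$, including $C$. We abbreviate strongly connected component to SCC.

The \emph{consolidated districts} of $\G(A)$ \citep{forre2019} are the classes of the equivalence relation on $A$ generated by two relations: being joined by a bidirected edge, and lying in the same SCC of $\G(A)$. We call them \emph{districts} for short. A non-empty set $A$ is \emph{consolidated} if $\G(A)$ has one district. Every district of $\G(A)$ is consolidated. Every consolidated $C\subseteq A$ lies in a single district of $\G(A)$, denoted $\Cd_A(C)$.

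A structural causal model (SCM) for $\G$ has standard Borel state spaces $\mathcal X_v$, finitely many independent standard Borel noises $U_j$, and measurable equations
\[
X_v=f_v\big(X_{\Pa(v)},U_{J(v)}\big),\qquad v\in V.
\]
For $u\neq v$, the index sets $J(u)$ and $J(v)$ may meet only if $u\leftrightarrow v$. The SCM is \emph{simple} if, for every $A\subseteq V$, the equations for $A$ have a unique solution $X_A=g_A(x_{\Pa(A)},U)$; see Definition~\ref{def:simple}. This solution is the outcome of the experiment $\Do(x_{V\setminus A})$, in which we call the nodes of $A$ \emph{free}.

Fix reference probability measures $\mu_v$, with products $\mu_A$. A simple SCM is \emph{positive} if, for all $A$ and $x_{V\setminus A}$, the law of $X_A$ under $\Do(x_{V\setminus A})$ has a strictly positive $\mu_A$-density $q_A(x)$. We take $q_A$ to be a measurable function of $x_{A\cup\Pa(A)}$, with $q_\emptyset=1$.

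A \emph{query} is a conditional density $p(x_Y\mid x_Z,\Do(x_W))$, where $Y,Z,W$ are disjoint and $Y\ne\emptyset$. The available experiments are given by a non-empty family $\cA$ of free sets, so $\cA=\{V\}$ means observational data only. The query is \emph{identifiable from $\cA$} in a class of positive simple SCMs for $\G$ if the following holds. Whenever two models in the class have the same spaces, the same reference measures, and the same laws under $\Do(x_{V\setminus A})$ for all $A\in\cA$ and all $x_{V\setminus A}$, their queries agree almost everywhere.

Our counterexamples lie in a small class. Let $\T=\mathbb R/2\pi\mathbb Z$. A positive simple SCM is \emph{regular} if:
\begin{itemize}
\item each $\mathcal X_v$ is a torus $\T^{d_v}$, and $\mu_v$ is uniform;
\item each $q_A$ is real-analytic, and so is each $f_v$ for every value of the noise;
\item for every experiment and every value of the noise, iterating the equations of the free nodes from any starting point converges geometrically to their unique solution.
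\end{itemize}
Appendix~\ref{app:concepts} recalls $\sigma$-separation and the published results that we use. Appendix~\ref{app:calculus} recalls the \emph{do}-calculus.

\section{The \texorpdfstring{$\sigma$}{sigma}-hedge criterion}

A query depends on the model through certain factors $q_C$. We first determine which factors these are, and when an experiment reveals one of them. We then show that a factor that no single experiment reveals can be changed without affecting any of the experiments.

\subsection{\texorpdfstring{$\sigma$}{Sigma}-hedges and identification}

\begin{defn}[Relevant district]
\label{def:relevant}
Given a query, let $H=\An_{V\setminus W}(Y\cup Z)$. The \emph{scope} of a district $C$ of $\G(H)$ is
\[
C^+=\big(C\cup\Pa(C)\big)\setminus(Z\cup W)\subseteq H\setminus Z.
\]
Form the bipartite graph that joins each district to the nodes in its scope. A district is \emph{relevant} if it is connected to a node of $Y$ in this graph. We write $\cR$ for the set of relevant districts, and put $F=\bigcup_{C\in\cR}C^+\supseteq Y$.
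\end{defn}

If $Z=\emptyset$, every district is relevant, as one sees by following a directed path from it to $Y$.

\begin{defn}[$\sigma$-hedge criterion]
\label{def:hedge}
Let $C$ be consolidated. A \emph{$\sigma$-hedge} for $C$ is a set $D\subseteq V$ such that:
\begin{itemize}
\item \textbf{H1:} $C\subsetneq D$;
\item \textbf{H2:} $D$ is consolidated;
\item \textbf{H3:} $\An_D(C)=D$.
\end{itemize}
A set $A$ \emph{reveals} $C$ if $C\subseteq A$ and no $\sigma$-hedge for $C$ is a subset of $A$. A query and a family $\cA$ satisfy the \emph{$\sigma$-hedge criterion} if every relevant district is revealed by some $A\in\cA$.
\end{defn}

Sufficiency rests on two identities, which are due to \citet{tian2002} for acyclic graphs and to \citet{forre2019} for cyclic ones. We include a proof for our model class.

\begin{lem}[Ancestral margins and district factors]
\label{lem:factor}
Consider a positive simple SCM and a set $B\subseteq V$. Order the SCCs $S_1,\dots,S_m$ of $\G(B)$ so that no directed edge goes from a later one to an earlier one, and put $B_i=S_1\cup\dots\cup S_i$. The following hold almost everywhere.
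\begin{enumerate}
\item[(a)] If $A\subseteq B$ and $\An_B(A)=A$, then $q_A=\int q_B\,d\mu_{B\setminus A}$. In particular, this applies to each $B_i$.
\item[(b)] If $A$ is a union of districts of $\G(B)$, then
\begin{equation}
q_B=q_A\,q_{B\setminus A}\qquad\text{and}\qquad q_A=\prod_{i:\,S_i\subseteq A}\frac{q_{B_i}}{q_{B_{i-1}}}.
\label{eq:factor}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

\begin{thm}[Identification formula]
\label{thm:formula}
In every positive simple SCM for $\G$, almost everywhere,
\begin{equation}
p(x_Y\mid x_Z,\Do(x_W))=\frac{\int\prod_{C\in\cR}q_C\,d\mu_{F\setminus Y}}{\int\prod_{C\in\cR}q_C\,d\mu_{F}}.
\label{eq:formula}
\end{equation}
Moreover, if $A$ reveals $C$, then $q_C$ is obtained from $q_A$ by repeated use of Lemma~\ref{lem:factor}.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:factor}, the density of $X_H$ under $\Do(x_W)$ is $q_H=\prod_Cq_C$, where $C$ ranges over the districts of $\G(H)$. Each $q_C$ depends only on $x_{C^+}$, $x_Z$ and $x_W$. The scope of a district that is not relevant is disjoint from $F$. After integration over $H\setminus(Z\cup F)$, these districts therefore contribute a function of $(x_Z,x_W)$ that is positive and finite almost everywhere. It cancels when we condition on $x_Z$, which gives eq.~\eqref{eq:formula}.

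For the second claim, start with $D=A$. Replace $D$ by $\An_D(C)$, then replace it by $\Cd_D(C)$, and repeat until $D$ stops shrinking. Lemma~\ref{lem:factor} computes each new $q_D$ from the previous one. The final set contains $C$, lies in $A$, and satisfies H2 and H3. Since $A$ reveals $C$, it equals $C$.
\end{proof}

Our main result is the converse. It holds even for regular models, and hence for every class between the regular and the positive simple SCMs.

\begin{thm}[Equivalence between identifiability and the $\sigma$-hedge criterion]
\label{thm:equiv}
For every DMG $\G$, query and family $\cA$, the following are equivalent:
\begin{enumerate}
\item the $\sigma$-hedge criterion holds;
\item the query is identifiable from $\cA$ among positive simple SCMs for $\G$;
\item the query is identifiable from $\cA$ among regular SCMs for $\G$.
\end{enumerate}
If the criterion fails, there are two regular SCMs that agree on all experiments in $\cA$ and whose queries differ for every value of $x_W$.
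\end{thm}
\begin{proof}
Theorem~\ref{thm:formula} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Appendix~\ref{app:equiv} constructs the two models from the sources of the next subsection, which gives $3\Rightarrow1$.
\end{proof}

\begin{cor}[Completeness of the cyclic \emph{do}-calculus]
\label{cor:calculus}
If a query is identifiable from $\cA$ among positive simple SCMs, then a formula for it can be derived by the rules of Definition~\ref{def:calculus} and ordinary operations on densities.
\end{cor}
\begin{proof}
See Appendix~\ref{app:calculus}.
\end{proof}

\subsection{Silent sources}

In our constructions, each variable $X_v$ is a finite list of $\T$-valued \emph{coordinates}. A coordinate is free if its node is free. A \emph{phase held by $v$} is a $\T$-valued function of the noises of $v$ and the coordinates of its parents, analytic in the latter. The node may use it in its equations, but it need not be observed. A vector is called \emph{uniform} if its entries are independent and uniform on $\T$.

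For $|b|\le\frac14$, let $\Lambda(b)$ be the law on $\T$ with density $1+2b\cos\theta$. Its Fourier coefficients are $1$ at $0$, $b$ at $\pm1$, and zero elsewhere. Put $\beta=\frac14$ and $\Gamma=\{0,2\pi/3,4\pi/3\}\subset\T$.

We combine models in two ways. The \emph{product} of two SCMs runs them side by side with independent noises. To \emph{append} a coordinate at $v$ is to add a coordinate equal to a phase held by $v$, leaving all earlier equations unchanged. Both operations preserve unique solvability and geometric convergence, because analytic maps between tori are Lipschitz. Every noise is independent of the others and private to its node unless we say otherwise.

\begin{lem}[A loop imitates a hidden common cause]
\label{lem:loop}
Let $u\ne v$ lie in the same SCC of $\G(D)$. There are a set $L$ with $u,v\in L\subseteq D$, a regular SCM for $\G$ without shared noise, a noise $K$ of $u$ that is uniform on $\Gamma$, and a phase $\psi$ held by $v$, such that under every experiment $\Do(x_{V\setminus A})$:
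\begin{enumerate}
\item the vector of free coordinates is uniform;
\item this vector, $K$ and $N=K+\psi$ are mutually independent;
\item $N\sim\Lambda(\beta)$ if $L\subseteq A$, and $N\sim\Lambda(0)$ otherwise.
\end{enumerate}
\end{lem}
\begin{proof}
Take a closed directed walk $v=p_0\to\dots\to p_r=u\to\dots\to p_s=v$ in $\G(D)$, and let $L$ be its set of nodes. The node $v$ will send three signals to $u$, and $u$ will return one of them.

For $0\le i<r$ and $k\in\Gamma$, place a coordinate $\theta_{i,k}$ at $p_i$. For $r\le i<s$, place a coordinate $\theta_i$ at $p_i$. Give each coordinate its own uniform noise $\varepsilon$. Give $v$ one more uniform noise $\kappa$, and put $\psi=\theta_{s-1}+\kappa$. The equations are
\begin{equation}
\begin{aligned}
\theta_{0,k}&=-\tfrac12\sin(\psi+k)+\varepsilon_{0,k}, &\qquad \theta_{i,k}&=\theta_{i-1,k}+\varepsilon_{i,k}\quad(0<i<r),\\
\theta_r&=\theta_{r-1,K}+\varepsilon_r, & \theta_i&=\theta_{i-1}+\varepsilon_i\quad(r<i<s).
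\end{aligned}
\label{eq:loop}
\end{equation}
For fixed $(K,\kappa)$, the dependencies among the coordinates contain exactly one directed cycle,
\[
\theta_{0,K}\to\dots\to\theta_{r-1,K}\to\theta_r\to\dots\to\theta_{s-1}\to\theta_{0,K}.
\]
It has a coordinate at every node of $L$.

Suppose that $L\not\subseteq A$. Then the cycle is cut. In a suitable order, each free coordinate is its own uniform noise plus a function of earlier or fixed coordinates. So the solution is unique, iteration reaches it in finitely many steps, and the free coordinates are uniform given $(K,\kappa)$. Since $\kappa$ is then independent of the coordinates and of $K$, the phase $N=K+\theta_{s-1}+\kappa$ is uniform given all of them.

Suppose that $L\subseteq A$. Substitution around the cycle gives
\[
N+\tfrac12\sin N=K+\kappa+\sum\varepsilon,
\]
where the sum is over the coordinates of the cycle. The left side is a diffeomorphism of $\T$. Thus $N$ is uniquely determined, and it determines $\theta_{s-1}$ and then all other coordinates. Under iteration, $s$ steps apply a $\frac12$-Lipschitz map of $\T$ to each coordinate of the cycle, and the other coordinates lie downstream. Hence the convergence is geometric.

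For fixed $(K,\kappa)$, the map $\theta\mapsto\varepsilon$ defined by eq.~\eqref{eq:loop} is therefore a smooth bijection of a torus. Only the identity and the cycle contribute to the permutation expansion of its Jacobian determinant, which equals
\[
1+\tfrac12\cos(K+\theta_{s-1}+\kappa)>0 .
\]
This is the density of $\theta$ given $(K,\kappa)$, and so also the joint density of $(\theta,K,\kappa)$ with respect to the uniform measure. Replacing $\kappa$ by its translate $N$ shows that $(\theta,K,N)$ has density $1+\frac12\cos N$. All three claims follow. In both cases $q_A\equiv1$, so the model is regular.
\end{proof}

We call $(K,\psi)$ a \emph{link} between $u$ and $v$. A bidirected edge $u\leftrightarrow v$ also provides a link, without any coordinates. Its ends share independent noises $K$ and $N$, with $K$ uniform on $\Gamma$ and $N\sim\Lambda(\beta)$. Then $u$ holds $K$ and $v$ holds $\psi=N-K$. We use links to give the nodes of a set $C$ phases whose sum is biased in some experiments and not in others.

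\begin{defn}[Silent source]
\label{def:source}
Let $b$ be a function from subsets of $V$ to $[-\frac14,\frac14]$, with $b(A)=0$ unless $C\subseteq A$. A \emph{silent source on $C$ with bias $b$} is a regular SCM for $\G$, together with a phase $s_c$ held by each $c\in C$, that has the following property. Under every experiment $\Do(x_{V\setminus A})$, the free coordinates and $(s_c)_{c\in C\cap A}$ have joint density
\begin{equation}
1+2\,b(A)\cos\Big(\sum_{c\in C}s_c\Big).
\label{eq:source}
\end{equation}
In particular, they are uniform if $C\not\subseteq A$.
\end{defn}

The next construction adapts the parity models of \citet{shpitser2006a}. Pairwise keys that cancel in a sum are also the basis of the protocol of \citet{chaum1988}.

\begin{lem}[Source of a $\sigma$-hedge]
\label{lem:hedge}
Let $\emptyset\ne C\subseteq D$, where $D$ satisfies H2 and H3. There is a silent source on $C$ with bias $b(A)=\beta^{2|D|-1}\,\ind{D\subseteq A}$.
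\end{lem}
\begin{proof}
By H2, there is a spanning tree on $D$ in which the ends of each edge are joined by a bidirected edge or lie in one SCC of $\G(D)$. Take the product of one link for each tree edge. For $v\in D$, let $R_v$ be the sum of the link phases held by $v$ and a new noise $\eta_v\sim\Lambda(\beta)$.

Fix an experiment. By Lemma~\ref{lem:loop}, the free link coordinates are uniform and independent of $R=(R_v)_{v\in D}$. Write each tree edge as $uv$, where $u$ holds $K$ and $v$ holds $N-K$. For $n\in\mathbb Z^D$,
\[
\E\,e^{\ii\sum_vn_vR_v}=\prod_{v\in D}\E\,e^{\ii n_v\eta_v}\ \prod_{uv}\Big(\E\,e^{\ii(n_u-n_v)K_{uv}}\ \E\,e^{\ii n_vN_{uv}}\Big).
\]
The first product vanishes unless all $|n_v|\le1$. In that case $|n_u-n_v|\le2$, so the factor containing $K_{uv}$ vanishes unless $n_u=n_v$. Hence only $n=0$ and $n=\pm(1,\dots,1)$ can give non-zero coefficients, and every proper subvector of $R$ is uniform. If $D\subseteq A$, then every $N_{uv}$ has law $\Lambda(\beta)$, so $R$ has density $1+2\beta^{2|D|-1}\cos(\sum_vR_v)$.

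By H3, each $u\in D\setminus C$ has a child $\chi(u)\in D$ at a smaller directed distance from $C$ in $\G(D)$. In order of decreasing distance, define
\[
s_v=R_v+\sum_{u\in D\setminus C:\ \chi(u)=v}s_u,\qquad v\in D.
\]
For $v\in D\setminus C$, append $s_v$ as a coordinate, so that $\chi(v)$ can read it. For $v\in C$, keep $s_v$ as a phase.

In the experiment, the map $(R_v)_{v\in D\cap A}\mapsto(s_v)_{v\in D\cap A}$ is affine and triangular with unit diagonal. It is therefore a bijection that preserves the uniform measure. If $D\not\subseteq A$, its input is a proper subvector of $R$, so its output is uniform. If $D\subseteq A$, then $\sum_{v\in D}R_v=\sum_{c\in C}s_c$, because the other terms cancel. Both cases give eq.~\eqref{eq:source}. Integrating out the phases gives $q_A\equiv1$, so the model is regular.
\end{proof}

The phases of a source are not observed, so sources can be combined without exposing their individual biases. This lets us handle all experiments at once.

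\begin{lem}[A source that vanishes on given $\sigma$-hedges]
\label{lem:selective}
Let $C$ be consolidated, and let $D_1,\dots,D_k$ be $\sigma$-hedges for $C$, where $k\ge0$. There is a silent source on $C$ whose bias $b(A)$ is non-zero if and only if $A$ contains $C$ and contains none of the $D_j$.
\end{lem}
\begin{proof}
Take independent sources on $C$ with phases $s_c,s_c'$ and biases $b,b'$. We can form new sources in three ways.
\begin{itemize}
\item \emph{Scaling.} Add a noise with law $\Lambda(\lambda)$ to one phase $s_c$. The bias becomes $\lambda b$.
\item \emph{Multiplying.} Use the phases $s_c+s_c'$. The bias becomes $bb'$.
\item \emph{Mixing.} Let each $c$ choose $s_c$ or $s_c'$ by a private fair coin. The bias becomes $2^{-|C|}(b+b')$.
\end{itemize}
The first two claims hold because Fourier coefficients multiply under independent sums. For the third, condition on the coins. Unless they all agree, the chosen phases form proper subvectors of two independent sources, and so are uniform. In all three cases, the phases of the free nodes remain independent of the free coordinates, and they are uniform if $C\not\subseteq A$.

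Lemma~\ref{lem:hedge} with $D=C$ gives the bias $\beta^{2|C|-1}\ind{C\subseteq A}$, which settles $k=0$. For each $j$, scale a copy of this source by $\lambda=-\beta^{2|D_j|-2|C|}$, and mix it with the source of $D_j$. The bias of the result is a non-zero multiple of $\ind{C\subseteq A}-\ind{D_j\subseteq A}$. Multiply these $k$ sources.
\end{proof}

To prove Theorem~\ref{thm:equiv}, it remains to carry the bias of a source from a relevant district to $Y$. Appendix~\ref{app:chain} does this with a chain of further sources.

\subsection{Completeness of \texorpdfstring{$\sigma$}{sigma}-separation}

The same chain creates a dependence along any $\sigma$-open path.

\begin{thm}[Existence of $\sigma$-faithful models]
\label{thm:faithful}
Every DMG $\G$ has a regular SCM $\cM^*$ that uses every edge of $\G$ and has the following property. For all disjoint $Y,Y',Z,W\subseteq V$ and every $x_W$, the variables $X_Y$ and $X_{Y'}$ are independent given $X_Z$ under $\Do(x_W)$ if and only if $Z$ $\sigma$-separates $Y$ from $Y'$ in $\G(V\setminus W)$.
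\end{thm}
\begin{proof}
See Appendix~\ref{app:faithful}.
\end{proof}

It follows that no further effect becomes identifiable if we assume faithfulness, or that all edges are present, or that all variables are real numbers.

\begin{cor}[Faithful and real-valued counterexamples]
\label{cor:robust}
The two regular SCMs in Theorem~\ref{thm:equiv} can be chosen to use every edge of $\G$ and to be $\sigma$-faithful in every experiment. If the mechanisms are only required to be measurable, the variables can also be taken real-valued, with positive Lebesgue densities in every experiment.
\end{cor}
\begin{proof}
Take the product of each model with $\cM^*$. Experimental laws and queries factorize over a product, so the two models still agree on $\cA$ and differ on the query. A conditional independence in a product holds in each factor, so both are $\sigma$-faithful. The model $\cM^*$ of Appendix~\ref{app:faithful} has a coordinate at every node, so every $\mu_v$ is now atomless. For the last claim, re-encode each variable by a Borel isomorphism onto $\mathbb R$ that sends $\mu_v$ to the standard Gaussian law.
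\end{proof}

\begin{cor}[$\sigma$-faithfulness is typical]
\label{cor:typical}
Let $\mathcal P(\G)$ be the set of observational laws on $\mathbb R^V$ of real-valued simple SCMs for $\G$. The $\sigma$-faithful laws are open and dense in $\mathcal P(\G)$ for the total variation distance.
\end{cor}
\begin{proof}
See Appendix~\ref{app:typical}.
\end{proof}

\subsection{Non-identifiable examples}

Consider the effect of $t$ on $y$ in the graph $\G_b$ of the introduction. Here $H=\{m_1,m_2,y\}$ is a single district. The set $V$ is consolidated because of the edge $t\leftrightarrow y$, and $t$ is a parent of $H$. So $V$ is a $\sigma$-hedge for $H$. The only set that reveals $H$ is $H$ itself. Thus the effect is not identifiable even from all experiments other than $\Do(x_t)$ taken together.

Next, let $\G_c$ be the cycle $t\to m\to y\to t$, which has no bidirected edges. For the effect of $t$ on $y$, the relevant districts are $\{m\}$ and $\{y\}$, and $V$ is a $\sigma$-hedge for each. An experiment on $y$ cuts the loop and reveals $\{m\}$. An experiment on $m$ reveals $\{y\}$. The two together identify the effect, but neither suffices alone, even with observational data. Table~\ref{tab:examples} collects these cases.

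\begin{table}[htbp]
\centering
\small
\begin{tabular}{ccccc}
\toprule
Graph & Query & Free sets $\cA$ & Relevant districts & Not revealed\\
\midrule
$\G_a$ & $p(x_y\mid\Do(x_t))$ & $V$ & $\{m_1,m_2\},\{y\}$ & none\\
$\G_b$ & $p(x_y\mid\Do(x_t))$ & all except $V\setminus\{t\}$ & $\{m_1,m_2,y\}$ & $\{m_1,m_2,y\}$\\
$\G_c$ & $p(x_y\mid\Do(x_t))$ & $V,\{t,m\}$ & $\{m\},\{y\}$ & $\{y\}$\\
$\G_c$ & $p(x_y\mid\Do(x_t))$ & $V,\{t,y\}$ & $\{m\},\{y\}$ & $\{m\}$\\
$\G_c$ & $p(x_y\mid\Do(x_t))$ & $\{t,m\},\{t,y\}$ & $\{m\},\{y\}$ & none\\
$\G_c$ & $p(x_y\mid x_m,\Do(x_t))$ & $\{t,y\}$ & $\{y\}$ & none\\
\bottomrule
\end{tabular}
\caption{The $\sigma$-hedge criterion on three cyclic graphs. A query is identifiable exactly when the last column reads ``none''.}
\label{tab:examples}
\end{table}

\section{Complete identification algorithm}

Algorithm~\ref{alg:id} tests the criterion and returns eq.~\eqref{eq:formula} when it holds. For $Z=\emptyset$ and $\cA=\{V\}$, it performs the same reductions as the ID algorithm of \citet{forre2019}, except that theirs begins with a district step.

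\begin{algorithm}[ht]
\caption{Identification in a DMG ($\sigma$-ID)}
\label{alg:id}
\begin{algorithmic}[1]
\item[] \textbf{Input:} A DMG $\G$, a query $(Y,Z,W)$, and a family $\cA$.
\item[] \textbf{Output:} A formula for the query in terms of $(q_A)_{A\in\cA}$, or FAIL.
\State Compute $H$ and the set $\cR$ of relevant districts \Comment{Definition~\ref{def:relevant}}
\For{$C\in\cR$}
  \For{$A\in\cA$ with $C\subseteq A$}
    \State $D\gets A$
    \Repeat
      \State $B\gets\An_D(C)$; express $q_B$ through $q_D$ \Comment{Lemma~\ref{lem:factor}(a)}
      \State $D\gets\Cd_B(C)$; express $q_D$ through $q_B$ \Comment{Lemma~\ref{lem:factor}(b)}
    \Until{$D$ is unchanged}
    \State \textbf{if} $D=C$ \textbf{then} store the expression for $q_C$
  \EndFor
  \State \textbf{if} no expression for $q_C$ is stored \textbf{then return} FAIL
\EndFor
\State \Return eq.~\eqref{eq:formula}
\end{algorithmic}
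\end{algorithm}

As an illustration, take $\G_a$ and $\cA=\{V\}$. For $C=M$, the sets visited are $V$, $M\cup\{t\}$ and $M$, which gives $q_M=p(x_M\mid x_t)$. For $C=\{y\}$, they are $V$, $\{t,y\}$ and $\{y\}$, which gives $q_{\{y\}}=\int p(x_y\mid x_t',x_M)\,p(x_t')\,d\mu_t(x_t')$. Substitution in eq.~\eqref{eq:formula} yields eq.~\eqref{eq:fd}.

\begin{thm}[Correctness, completeness and termination of $\sigma$-ID]
\label{thm:alg}
Let $\G$ have $n$ nodes and $e$ edges. Algorithm~\ref{alg:id} decides in time $O(|\cA|\,n^2(n+e))$ whether the query is identifiable from $\cA$ among positive simple SCMs, and any formula that it returns is correct. Moreover, whenever the ID algorithm of \citet{forre2019} fails on $p(x_Y\mid\Do(x_W))$, this effect is not identifiable from the observational law, even among regular SCMs.
\end{thm}
\begin{proof}
Fix $C$ and $A\supseteq C$, and let $D'\subseteq A$ be a $\sigma$-hedge for $C$. If $D'\subseteq D$, then $D'\subseteq B=\An_D(C)$ by H3, and then $D'\subseteq\Cd_B(C)$ by H2. So the final set $D$ contains $D'$ and differs from $C$. Conversely, a final set $D\neq C$ is a $\sigma$-hedge. Hence an expression for $q_C$ is stored exactly when some $A\in\cA$ reveals $C$. Theorems~\ref{thm:formula} and~\ref{thm:equiv} give correctness and completeness.

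There are at most $n|\cA|$ pairs $(C,A)$, and each needs at most $n$ rounds. Ancestors, SCCs, districts and $\cR$ are found by graph search in time $O(n+e)$. This gives the time bound.

The algorithm of \citet{forre2019} fails only when, for a district $C$ of $\G(\An_{V\setminus W}(Y))$, it reaches a consolidated set $D\supsetneq C$ with $\An_D(C)=D$. This is a $\sigma$-hedge, and $C$ is relevant because $Z=\emptyset$. Apply Theorem~\ref{thm:equiv} with $\cA=\{V\}$.
\end{proof}

\section{Conclusion}

We have shown that, for nonparametric identification, nothing is lost by treating a feedback loop as a confounded block. First, the $\sigma$-hedge criterion characterizes the conditional effects that are identifiable from a family of experiments. Second, the cyclic ID algorithm and the cyclic \emph{do}-calculus are complete. Third, $\sigma$-separation captures every conditional independence that a graph implies, and $\sigma$-faithfulness is typical.

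These results concern unrestricted state spaces. Our counterexamples are either analytic and vector-valued, or measurable and real-valued. We make no completeness claim for narrower classes, such as finite state spaces, linear equations, or scalar variables with smooth mechanisms. One direction for future work is to find the smallest dimension per node at which smooth counterexamples exist.

\begin{thebibliography}{99}

\bibitem[Boeken et~al.(2024)]{boeken2024}
P.~Boeken, P.~Forr\'e, and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

\bibitem[Bongers et~al.(2021)]{bongers2021}
S.~Bongers, P.~Forr\'e, J.~Peters, and J.~M. Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Annals of Statistics}, 49(5):2885--2915, 2021.

\bibitem[Chaum(1988)]{chaum1988}
D.~Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. \emph{Journal of Cryptology}, 1:65--75, 1988.

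\bibitem[Chen and Mooij(2026)]{chen2026}
L.~Chen and J.~M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

\bibitem[Drton et~al.(2011)]{drton2011}
M.~Drton, R.~Foygel, and S.~Sullivant. Global identifiability of linear structural equation models. \emph{Annals of Statistics}, 39(2):865--886, 2011.

\bibitem[Ferreira and Assaad(2025)]{ferreira2025}
S.~Ferreira and C.~K. Assaad. Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. In \emph{AAAI}, 2025.

\bibitem[Forr\'e and Mooij(2017)]{forre2017}
P.~Forr\'e and J.~M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

\bibitem[Forr\'e and Mooij(2019)]{forre2019}
P.~Forr\'e and J.~M. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. In \emph{UAI}, 2019.

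\bibitem[Huang and Valtorta(2006)]{huang2006}
Y.~Huang and M.~Valtorta. Pearl's calculus of intervention is complete. In \emph{UAI}, 2006.

\bibitem[Kallenberg(2017)]{kallenberg2017}
O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.

\bibitem[Kechris(1995)]{kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kivva et~al.(2022)]{kivva2022}
Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash. Revisiting the general identifiability problem. In \emph{UAI}, 2022.

\bibitem[Kivva et~al.(2023)]{kivva2023}
Y.~Kivva, J.~Etesami, and N.~Kiyavash. On identifiability of conditional causal effects. In \emph{UAI}, 2023.

\bibitem[Lauritzen(2024)]{lauritzen2024}
S.~Lauritzen. Total variation convergence preserves conditional independence. \emph{Statistics \& Probability Letters}, 214, 2024.

\bibitem[Lee et~al.(2019)]{lee2019}
S.~Lee, J.~D. Correa, and E.~Bareinboim. General identifiability with arbitrary surrogate experiments. In \emph{UAI}, 2019.

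\bibitem[Meek(1995)]{meek1995}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{UAI}, 1995.

\bibitem[Mooij and Claassen(2020)]{mooij2020}
J.~M. Mooij and T.~Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. In \emph{UAI}, 2020.

\bibitem[Shpitser and Pearl(2006a)]{shpitser2006a}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem[Shpitser and Pearl(2006b)]{shpitser2006b}
I.~Shpitser and J.~Pearl. Identification of conditional interventional distributions. In \emph{UAI}, 2006.

\bibitem[Spirtes(1995)]{spirtes1995}
P.~Spirtes. Directed cyclic graphical representations of feedback models. In \emph{UAI}, 1995.

\bibitem[Tian and Pearl(2002)]{tian2002}
J.~Tian and J.~Pearl. A general identification condition for causal effects. In \emph{AAAI}, 2002.

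\end{thebibliography}

\newpage
\appendix

\section{Appendix of basic concepts for cyclic models}
\label{app:concepts}

\begin{defn}[Simple SCM \citep{bongers2021}]
\label{def:simple}
Put $J(A)=\bigcup_{v\in A}J(v)$. An SCM is \emph{simple} if every $A\subseteq V$ has a measurable map $g_A$ such that, for almost every noise value $u$ and all $x$,
\[
x_v=f_v(x_{\Pa(v)},u_{J(v)})\ \text{ for all }v\in A
\quad\Longleftrightarrow\quad
x_A=g_A(x_{\Pa(A)},u_{J(A)}).
\]
\end{defn}

\begin{defn}[$\sigma$-separation \citep{forre2017}]
An inner node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. A path with endpoints outside $Z$ is \emph{$\sigma$-open} given $Z$ if:
\begin{enumerate}
\item every collider is an ancestor of $Z$; and
\item every directed edge of the path whose tail is in $Z$ has both ends in the same SCC.
\end{enumerate}
For disjoint $Y,Y',Z$, the set $Z$ \emph{$\sigma$-separates} $Y$ from $Y'$ if no path between them is $\sigma$-open given $Z$. A law is \emph{$\sigma$-faithful} if each of its conditional independences between disjoint sets of variables corresponds to a $\sigma$-separation.
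\end{defn}

We use the following published results.
\begin{itemize}
\item \textbf{Markov property.} In a simple SCM for $\G$, $\sigma$-separation in $\G$ implies conditional independence \citep{forre2017,bongers2021}. Under $\Do(x_W)$, the remaining variables form a simple SCM for $\G(V\setminus W)$, so the same holds for that graph.
\item \textbf{Disintegration.} If the joint law of two standard Borel variables depends measurably on a parameter, then the conditional law of one given the other has a version that is jointly measurable in the parameter and the conditioning value \citep[Chapter~1]{kallenberg2017}.
\item \textbf{Isomorphism.} Any two uncountable standard Borel spaces are Borel isomorphic. If both carry atomless probability measures, the isomorphism can be chosen to send one measure to the other \citep[Theorems~15.6 and~17.41]{kechris1995}.
\item \textbf{Closedness.} A conditional independence that holds for a sequence of laws also holds for their limit in total variation \citep{lauritzen2024}.
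\end{itemize}

\section{Proofs}

\subsection{Proof for Lemma~\ref{lem:factor}: Ancestral margins and district factors}
\label{app:factor}

Fix $x_{V\setminus B}$, and let $X_B$ be the outcome of $\Do(x_{V\setminus B})$.

(a) The vector $X_A$ solves the equations for $A$, and $\Pa(A)\subseteq V\setminus B$. Hence $X_A=g_A(x_{\Pa(A)},U)$ almost surely, and its density is $q_A$.

(b) Put $A'=B\setminus A$, $A_i=A\cap B_i$ and $A_i'=A'\cap B_i$. Each $S_i$ lies in $A$ or in $A'$. No bidirected edge joins $A$ to $A'$, so the noises $\xi=U_{J(A)}$ and $\xi'=U_{J(A')}$ are independent.

We have $\Pa(A_i)\cap B\subseteq A_i'$. For fixed $x_{A_i'}$, disintegrate the joint law of $g_{A_i}(x,\xi)$ and $\xi$ as
\[
\mu_{A_i}(dx_{A_i})\,\nu_i(d\xi\mid x_{B_i}).
\]
Here $\nu_i$ is $q_{A_i}$ times a conditional law of $\xi$, so it is a measurable kernel of total mass $q_{A_i}(x)$. If $S_i\subseteq A'$, then $A_i=A_{i-1}$, and we take $\nu_i=\nu_{i-1}$. Define $\nu_i'$ in the same way for $A'$. We claim that $(X_{B_i},\xi,\xi')$ has law
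\begin{equation}
\mu_{B_i}(dx_{B_i})\,\nu_i(d\xi\mid x_{B_i})\,\nu_i'(d\xi'\mid x_{B_i}).
\label{eq:induction}
\end{equation}

For $i=0$, this is the independence of $\xi$ and $\xi'$. For the inductive step, suppose by symmetry that $S_i\subseteq A$. The law at stage $i$ is the image of the law at stage $i-1$ under the map that appends $x_{S_i}=g_{S_i}(x,\xi)$. By unique solvability, $g_{A_i}$ is almost surely obtained from $g_{A_{i-1}}$ by the same map. For each fixed $x_{A_i'}$, the map therefore sends $\mu_{A_{i-1}}(dx_{A_{i-1}})\,\nu_{i-1}(d\xi\mid x)$ to $\mu_{A_i}(dx_{A_i})\,\nu_i(d\xi\mid x)$. The remaining factor $\nu_i'=\nu_{i-1}'$ depends only on $x_{B_{i-1}}$, which the map leaves unchanged. This proves eq.~\eqref{eq:induction}.

Integrating out the noises gives $q_{B_i}=q_{A_i}q_{A_i'}$ almost everywhere. The case $i=m$ is the first identity in eq.~\eqref{eq:factor}. For $S_i\subseteq A$, we obtain
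\begin{equation}
q_{B_i}/q_{B_{i-1}}=q_{A_i}/q_{A_{i-1}}.
\label{eq:ratio}
\end{equation}
The product of these ratios telescopes to $q_A$. \qed

\subsection{Carrying a bias along a chain of districts}
\label{app:chain}

The proofs of Theorems~\ref{thm:equiv} and~\ref{thm:faithful} use one construction. Let $O\subseteq V\setminus W$ and $H=\An_{V\setminus W}(O)$. A \emph{chain} is a sequence
\[
v_0,\ C_0,\ v_1,\ C_1,\ \dots,\ C_{r-1},\ v_r\qquad(r\ge1)
\]
of nodes $v_i\in H$ and districts $C_i$ of $\G(H)$, with $v_i,v_{i+1}\in C_i\cup\Pa(C_i)$. We allow $v_0$ to be absent. Given a silent source on each $C_i$, with phases $s_{i,c}$ and bias $b_i$, build the \emph{chain model} as follows.

\begin{enumerate}
\item Take the product of the sources. At each $v_i$, append a coordinate $\tau_i$ equal to a new uniform noise. If $v_0$ is absent, put $\tau_0=0$.
\item For each $i<r$, choose a node $a_i\in C_i$ that is $v_i$ or a child of $v_i$, and a node $a_i'\in C_i$ that is $v_{i+1}$ or a child of $v_{i+1}$. If $v_0$ is absent, $a_0\in C_0$ is arbitrary. At each $c\in C_i$, append the coordinate
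\[
\phi_{i,c}=s_{i,c}+\ind{c=a_i}\,\tau_i-\ind{c=a_i'}\,\tau_{i+1}.
\]
A node that needs one of its own coordinates $\tau_j$ reads the corresponding noise.
\item For each $\phi_{i,c}$, choose a directed path in $\G(H)$ from $c$ to $O$, possibly of length zero. At each later node of the path, append a \emph{copy} $\omega=\omega^-+\eta$. Here $\omega^-$ is the preceding copy, or $\phi_{i,c}$ at the first step, and $\eta\sim\Lambda(\beta)$ is a new noise. Let $\hat\phi_{i,c}$ be the last coordinate on the path. It belongs to a node of $O$.
\end{enumerate}

\begin{lem}[Laws of the chain model]
\label{lem:chain}
The chain model is regular. For every $A\subseteq V$,
\begin{equation}
q_A=\prod_{i=0}^{r-1}\Big(1+2b_i(A)\cos\Big(\sum_{c\in C_i}\phi_{i,c}-\tau_i+\tau_{i+1}\Big)\Big)\prod_{\text{free copies }\omega}\big(1+2\beta\cos(\omega-\omega^-)\big).
\label{eq:chain}
\end{equation}
The angle $\Phi=\tau_r-\tau_0+\sum_{i,c}\hat\phi_{i,c}$ satisfies, under every $\Do(x_W)$,
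\begin{equation}
\E\,e^{\ii\Phi}=\beta^{\ell}\prod_{i=0}^{r-1}b_i(V\setminus W),
\label{eq:character}
\end{equation}
where $\ell$ is the total number of copies.
\end{lem}
\begin{proof}
The free coordinates $\tau_i$ are uniform and independent of the sources. Given them, the free coordinates $\phi_{i,c}$ are translates of the phases $s_{i,c}$. So eq.~\eqref{eq:source} gives the first product in eq.~\eqref{eq:chain}. Each free copy contributes its conditional density given the preceding coordinate, which gives the second product. The density is positive and analytic, and the model was obtained from regular ones by products and appending. Hence it is regular.

Under $\Do(x_W)$, all nodes of $H$ are free. The terms $\tau_i$ cancel in $\Phi$, leaving $\sum_i\sum_{c\in C_i}s_{i,c}$ plus the $\ell$ noises of the copies. The sources and these noises are independent, and $\sum_cs_{i,c}\sim\Lambda(b_i(V\setminus W))$. This gives eq.~\eqref{eq:character}.
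\end{proof}

\subsection{Proof for Theorem~\ref{thm:equiv}: Necessity of the \texorpdfstring{$\sigma$}{sigma}-hedge criterion}
\label{app:equiv}

Let $C$ be a relevant district that no member of $\cA$ reveals. For each $A\in\cA$ that contains $C$, choose a $\sigma$-hedge $D_A\subseteq A$ for $C$. Apply Lemma~\ref{lem:selective} to these sets. The bias $b$ of the resulting source satisfies
\begin{equation}
b(A)=0\quad\text{for all }A\in\cA,\qquad b(V\setminus W)\neq0 .
\label{eq:bias}
\end{equation}
The first part holds by the choice of the sets $D_A$. For the second, suppose that some $D_A$ lies in $V\setminus W$. Then $D_A\subseteq H$ by H3, and hence $D_A\subseteq\Cd_H(C)=C$ by H2. This contradicts H1.

Since $C$ is relevant, there is a chain $C=C_0,v_1,\dots,C_{r-1},v_r$ for $O=Y\cup Z$, with $v_0$ absent, all $v_i\notin Z$, and $v_r\in Y$. Place the source above on $C_0$. For $i\ge1$, place on $C_i$ the source of Lemma~\ref{lem:hedge} with $C=D=C_i$, whose bias at $V\setminus W$ is non-zero. Let $\cM$ be the chain model. Let $\cM'$ be the same model with the source on $C_0$ scaled by $\lambda=0$, so that its bias is identically zero. The two models are regular and have the same state spaces. We compare them in three steps.

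\begin{enumerate}
\item \emph{They agree on $\cA$.} Their densities in eq.~\eqref{eq:chain} differ only through $b_0(A)$. By eq.~\eqref{eq:bias}, this is zero in both models for every $A\in\cA$.

\item \emph{Under each $\Do(x_W)$, they give $X_Z$ the same law.} Integrate eq.~\eqref{eq:chain}, with $A=V\setminus W$, over $\tau_r,\tau_{r-1},\dots,\tau_1$ in this order. When its turn comes, $\tau_{i+1}$ occurs only in the factor with index $i$, and this factor integrates to $1$. So the joint law of all other coordinates does not depend on $b_0$. No $\tau_i$ belongs to a node of $Z$.

\item \emph{Under each $\Do(x_W)$, they give $X_{Y\cup Z}$ different laws.} The angle $\Phi$ is a function of $X_{Y\cup Z}$. By eqs.~\eqref{eq:character} and~\eqref{eq:bias}, $\E\,e^{\ii\Phi}$ is non-zero in $\cM$ and zero in $\cM'$.
\end{enumerate}

By steps 2 and 3, the conditional densities of $X_Y$ given $X_Z$ differ for every $x_W$. They are continuous in $(x_Y,x_Z,x_W)$, so they differ on a non-empty open set, which has positive measure. \qed

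\subsection{Proof for Theorem~\ref{thm:faithful}: Existence of \texorpdfstring{$\sigma$}{sigma}-faithful models}
\label{app:faithful}

Separation implies independence by the Markov property. For the converse, fix disjoint $Y,Y',Z,W$ and a path $\pi$ from $Y'$ to $Y$ that is $\sigma$-open given $Z$ in $\G(V\setminus W)$. Put $O=Y\cup Y'\cup Z$ and $H=\An_{V\setminus W}(O)$.

\emph{The path gives a chain.} Every node of $\pi$ is an ancestor of an endpoint or of a collider, so $\pi$ lies in $H$. Every SCC of $\G(V\setminus W)$ that meets $H$ is an SCC of $\G(H)$. Let $v_0\in Y',v_1,\dots,v_r\in Y$ be the nodes of $\pi$ outside $Z$, in order, and consider the segment from $v_i$ to $v_{i+1}$.

If it is a single edge, let $C_i$ be the district of an end at which this edge has an arrowhead. Otherwise its inner nodes are in $Z$, so each directed edge of $\pi$ that leaves one of them stays in an SCC. Hence all inner nodes lie in one district $C_i$, and each end of the segment lies in $C_i$ or is a parent of it. In both cases, $v_i,v_{i+1}\in C_i\cup\Pa(C_i)$.

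\emph{The chain gives a dependence.} Form the chain model, with $v_0$ present, from the sources of Lemma~\ref{lem:hedge} with $C=D=C_i$. Fix any $\Do(x_W)$. By eq.~\eqref{eq:character}, $\E\,e^{\ii\Phi}\neq0$. Write $\Phi=\Phi_Y+\Phi_{Y'}+\Phi_Z$ by grouping its terms according to their nodes. Then $\Phi_Y$ is $\tau_r$ plus some of the coordinates $\hat\phi_{i,c}$.

Integrate eq.~\eqref{eq:chain} over $\tau_0,\dots,\tau_{r-1}$ in this order. This removes the first product. So $\tau_r$ is uniform and independent of the vector of all coordinates other than $\tau_0,\dots,\tau_r$. That vector contains $X_Z$ and every $\hat\phi_{i,c}$. Therefore $\E[e^{\ii\Phi_Y}\mid X_Z]=0$. If $X_Y$ and $X_{Y'}$ were independent given $X_Z$, we would have
\[
\E\,e^{\ii\Phi}=\E\Big[e^{\ii\Phi_Z}\,\E\big[e^{\ii\Phi_Y}\mid X_Z\big]\,\E\big[e^{\ii\Phi_{Y'}}\mid X_Z\big]\Big]=0,
\]
which is a contradiction.

\emph{One model gives all dependences.} Let $\cM^*$ be the product of these models over the finitely many $\sigma$-connected quadruples $(Y,Y',Z,W)$, together with one more regular factor that uses every edge. This factor has:
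\begin{itemize}
\item a uniform coordinate at each node;
\item for each edge $u\to v$, a coordinate at $v$ equal to the uniform coordinate of $u$ plus a $\Lambda(\beta)$ noise;
\item for each edge $u\leftrightarrow v$, a shared uniform noise, and a coordinate at each end equal to this noise plus a private $\Lambda(\beta)$ noise.
\end{itemize}
In every experiment, the factors of a product are independent. The conditional law of one factor's part of $X_{Y\cup Y'}$ given $X_Z$ therefore depends only on that factor's part of $X_Z$. So a conditional independence in $\cM^*$ holds in each factor, and $\cM^*$ has all the required dependences. \qed

\subsection{Proof for Corollary~\ref{cor:typical}: \texorpdfstring{$\sigma$}{Sigma}-faithfulness is typical}
\label{app:typical}

The unfaithful laws form a finite union of sets, each defined by one conditional independence. Each of these sets is closed, so the faithful laws are open.

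For density, we interpolate node by node, as \citet{boeken2024} do for Bayesian networks. Let $P\in\mathcal P(\G)$ come from an SCM $\cM$. Let $\mathcal X_v^*$ be the state spaces of the model $\cM^*$ of Theorem~\ref{thm:faithful}. For $0<\delta\le1$, define an SCM on the disjoint unions $\mathbb R\sqcup\mathcal X_v^*$ as follows. Each node is marked by a private coin with probability $\delta$. A marked node applies its mechanism from $\cM^*$, replacing any real input by the zero of the corresponding torus. An unmarked node applies its mechanism from $\cM$, replacing any input from a torus by $0\in\mathbb R$.

Given the coins, the equations of any set of nodes split into a subsystem of $\cM$ and a subsystem of $\cM^*$, each with fixed inputs. So the new SCM is simple. Its law $P_\delta$ is within $|V|\delta$ of $P$ in total variation.

Let $Y,Y'$ be $\sigma$-connected given $Z$, and put $O=Y\cup Y'\cup Z$. The restriction of the law of $X_O$ to the product event $\prod_{v\in O}\mathcal X_v^*$ has the positive continuous density
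\[
h_\delta(x_O)=\sum_{A\supseteq O}\delta^{|A|}(1-\delta)^{|V\setminus A|}\,p^*\big(x_O\mid\Do(x_{V\setminus A}=0)\big),
\]
where $p^*$ refers to $\cM^*$. Conditioning on a product event preserves conditional independence. So if $X_Y$ and $X_{Y'}$ are independent given $X_Z$ under $P_\delta$, then
\[
h_\delta(y,y',z)\,h_\delta(\tilde y,\tilde y',z)-h_\delta(y,\tilde y',z)\,h_\delta(\tilde y,y',z)=0
\]
for all $y,\tilde y,y',\tilde y',z$. By Theorem~\ref{thm:faithful}, this fails at some point when $\delta=1$. At that point, the left side is a non-zero polynomial in $\delta$. Hence $P_\delta$ is $\sigma$-faithful for all but finitely many $\delta$.

It remains to make the variables real-valued. Split $\mathbb R$ into uncountably many disjoint uncountable Borel sets. One of them, $E_v$, is null for the law of $X_v$ under $P$. Choose a Borel isomorphism $\mathbb R\sqcup\mathcal X_v^*\to\mathbb R$ that fixes $\mathbb R\setminus E_v$ pointwise and maps $E_v\sqcup\mathcal X_v^*$ onto $E_v$. Re-encoding by these maps preserves simplicity, conditional independence and total variation distance, and it fixes $P$. Letting $\delta\to0$ proves density. \qed

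\section{Appendix of \emph{do}-calculus rules for cyclic models}
\label{app:calculus}

\begin{defn}[The three rules \citep{forre2019}]
\label{def:calculus}
Let $T,Y,Z,W$ be disjoint. Add to $\G(V\setminus W)$ a new node $I_v$ and an edge $I_v\to v$ for each $v\in T$, and let $\perp$ denote $\sigma$-separation in this graph.
\begin{itemize}
\item Rule 1: if $Y\perp T\mid Z$, then $p(x_Y\mid x_T,x_Z,\Do(x_W))=p(x_Y\mid x_Z,\Do(x_W))$.
\item Rule 2: if $Y\perp I_T\mid T\cup Z$, then $p(x_Y\mid x_Z,\Do(x_T,x_W))=p(x_Y\mid x_T,x_Z,\Do(x_W))$.
\item Rule 3: if $Y\perp I_T\mid Z$, then $p(x_Y\mid x_Z,\Do(x_T,x_W))=p(x_Y\mid x_Z,\Do(x_W))$.
\end{itemize}
\end{defn}

\begin{proof}[Proof for Corollary~\ref{cor:calculus}]
By Theorem~\ref{thm:equiv}, an identifiable query satisfies the $\sigma$-hedge criterion. The proof of Theorem~\ref{thm:formula} then derives a formula from Lemma~\ref{lem:factor} by operations on densities. It also uses that $q_C$ depends only on $x_{C\cup\Pa(C)}$, which is Lemma~\ref{lem:factor}(a) with $B=V\setminus\Pa(C)$. So it suffices to derive that lemma from the rules.

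Part (a) is Rule 3 with $W=V\setminus B$, $T=B\setminus A$, $Y=A$ and $Z=\emptyset$. Indeed, a path from $I_v$ that is $\sigma$-open given $\emptyset$ has no collider, so it is directed. It cannot reach $A$, because $v\notin\An_B(A)$.

For part (b), use the notation of Appendix~\ref{app:factor}. Both identities in eq.~\eqref{eq:factor} follow by telescoping from eq.~\eqref{eq:ratio} and its counterpart for $A'$. By part (a), eq.~\eqref{eq:ratio} states that
\[
p\big(x_{S_i}\mid x_{A_i'},x_{A_{i-1}},\Do(x_{V\setminus B_i})\big)=p\big(x_{S_i}\mid x_{A_{i-1}},\Do(x_{A_i'},x_{V\setminus B_i})\big).
\]
This is Rule 2 with $W=V\setminus B_i$, $T=A_i'$, $Y=S_i$ and $Z=A_{i-1}$. To check its condition, take a path from $I_T$ to $S_i$. It contains an edge between $A_i'$ and $A_i$. This edge is directed and joins different SCCs. Its tail is not in $S_i$, which is the last SCC of $\G(B_i)$. So its tail is in $B_{i-1}=T\cup Z$, and the path is not $\sigma$-open.
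\end{proof}

\end{document}
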